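\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Bounds for $\alpha$-Optimal Partitioning from Polynomially Many Efficient Partitions and Nearly Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\alpha$-optimal partition value of $n$ nonatomic finite measures with known total masses can be enclosed between two bounds of relative error $\varepsilon$ by computing $O(n^5\log^3 n\,\log(n/\varepsilon))$ partitions that maximize a weighted sum of the measures, while carrying only $O(n\log(1/\varepsilon)+n\log^5 n)$ bits from one partition to the next. The procedure is deterministic, and the computation between two partitions is not restricted. The result follows from a theorem on first-order minimization of bounded convex functions on a cube whose curvature is confined to a known union of subspaces of small dimension. That theorem also covers convex submodular functions and sums of convex functions of boundedly many variables.
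\end{abstract}

\section{Introduction}

Fix $n\ge2$, put $N=\{1,\dots,n\}$, and consider nonatomic finite measures $\mu_1,\dots,\mu_n$ of positive total mass on a measurable space $(C,\mathcal C)$. We write $\mathscr P$ for the family of measurable partitions $(A_1,\dots,A_n)$ of $C$, $\Delta_{n-1}$ for the unit simplex, $e_1,\dots,e_n$ for the unit vectors and $|\cdot|$ for the Euclidean norm. Logarithms are in base $2$, and all constants in $O(\cdot)$ are absolute.

\begin{defin}
For $\alpha\in\Delta_{n-1}$ with positive entries, the \emph{$\alpha$-optimal value} is
\[
v^\alpha=\sup_{(A_1,\dots,A_n)\in\mathscr P}\ \min_{i\in N}\frac{\mu_i(A_i)}{\alpha_i}.
\]
\end{defin}

In fair division, $C$ is a cake, $\mu_i$ describes the tastes of agent $i$, and $\alpha_i$ is her claim. The problem goes back to Dubins and Spanier \cite{ds}. Elton, Hill and Kertz \cite{ehk} and Legut \cite{legut} bounded its value on both sides by means of a partition maximizing the sum of the measures. Dall'Aglio and Di Luca \cite{dd13} refined these bounds by maximizing several weighted sums.

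All these results can be read off the partition range
\[
\mathcal R=\{(\mu_1(A_1),\dots,\mu_n(A_n)):(A_1,\dots,A_n)\in\mathscr P\},
\]
which is compact and convex \cite{dww}. If $f_i$ is the density of $\mu_i$ with respect to $\eta=\sum_i\mu_i$, the support function of $\mathcal R$ is
\begin{equation}\label{h}
h(\beta)=\max_{u\in\mathcal R}\ip{\beta}{u}=\int_C\max_{i\in N}\beta_if_i\,d\eta .
\end{equation}
The maximum is reached by giving each point to an agent with the largest $\beta_if_i$.

\begin{defin}[\cite{dd13}]
An \emph{efficient value vector (EVV)} for $\beta\in\Delta_{n-1}$ is a point $u\in\mathcal R$ with $\ip{\beta}{u}=h(\beta)$.
\end{defin}

For every $\beta\in\Delta_{n-1}$ and every convex combination $\bar u$ of EVVs,
\begin{equation}\label{bounds}
\min_{i\in N}\frac{\bar u_i}{\alpha_i}\ \le\ v^\alpha\ \le\ \frac{h(\beta)}{\ip{\alpha}{\beta}} .
\end{equation}
By the minimax theorem, the right-hand inequality is an equality for some $\beta$.

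Imagine a referee who announces weights, receives an EVV, and repeats until both bounds have relative error $\varepsilon$. In \cite{dd13} he keeps up to $n$ EVVs, that is $n^2$ numbers, and exchanges them one at a time. The weights are drawn at random or come from the subgradient method of \cite{dd11}, whose efficiency is raised there as an open question. We ask how much the referee has to remember if the bounds are to close at a geometric rate. Memory is measured as in \cite{ws,mssv,blanchard}.

\begin{defin}\label{model}
A \emph{procedure with $s$ bits of memory} has a state in $\{0,1\}^s$. The state determines the next query, or the final output. The state and the answer to the query determine the next state. These rules are deterministic and may depend on the data declared to be known. No restriction is placed on their computation.
\end{defin}

Put $L=\lceil\log(n/\varepsilon)\rceil$. Since an EVV is a subgradient of $h$, the general methods of convex minimization apply. The subgradient method keeps $O(nL)$ bits, but its guaranteed number of queries grows like $\varepsilon^{-2}$. Cutting planes need $O(nL)$ queries and keep $O(n^2L)$ bits. Blanchard, Zhang and Jaillet \cite{bzj} reduce the memory by a factor $p\le n$ at the price of $(O(nL/p))^p$ queries. For general convex functions, nearly optimal query counts require nearly quadratic memory \cite{mssv,mns}. For the harder problem of finding a point with a separation oracle, Blanchard \cite{blanchard} proved that a deterministic procedure with $n^{2-\Omega(1)}$ bits needs a power of $1/\varepsilon$ queries when $e^{-n^{o(1)}}\le\varepsilon\le n^{-1/2}$. We know of no published method for \eqref{bounds} that combines subquadratic memory with a number of EVVs polynomial in $n$ and $L$.

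We give such a method, with nearly linear memory (Corollaries \ref{upper} and \ref{lower}). For small $\varepsilon$ its memory is, up to a constant factor, what is needed just to write down good weights (Example \ref{ex}). The only feature of partitions that matters is that a piece changing hands affects two agents. Accordingly, we prove the result for every convex function whose curvature is confined to a small known set of directions (Theorems \ref{main} and \ref{cert}). The sublevel sets of such a function are approximated by ellipsoids built from $O(n)$ of these directions, and we show how to find the directions without storing a dense matrix.

Several tools are borrowed. Lemma \ref{compare} uses the interpolation behind Slepian's inequality; see \cite{dasgupta} for elliptical distributions and \cite{as} for comparisons based on cones of Hessians. For sparse directions, the relevant cone consists of the matrices of bounded factor width \cite{bcpt}. Our inner loop is the relaxation method \cite{agmon}. Alternating such a loop with changes of norm is the principle of rescaling algorithms such as \cite{dvz}, which store a full matrix. The exchange of rows is the local search for volumetric spanners \cite{bmv}. The Appendix combines random projections \cite{jl} with the merging scheme of \cite{bs}.

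\section{The main result}

Let $Q=[0,1]^n$. Let $V\subset\R^n$ be a union of $J$ linear subspaces, each of dimension at most $k\le n$, and assume that $V$ contains the coordinate axes. The main example is the set of vectors with at most $k$ nonzero entries, which we call $k$-sparse.

\begin{defin}\label{bend}
A continuous convex function $F:Q\to\R$ \emph{bends along $V$} if, for every symmetric matrix $D$ with $b^\top Db\ge0$ for all $b\in V$, we have $\tr(D\,\nabla^2F)\ge0$ in the sense of distributions in the interior of $Q$.
\end{defin}

Equivalently, the mollifications of $F$ satisfy this inequality pointwise. It holds whenever the Hessian is a sum of matrices $bb^\top$ with $b\in V$. The property is preserved by sums, integrable nonnegative mixtures and uniform limits.

\begin{prop}\label{examples}
A continuous convex function $F$ bends along $V$ in each of the following cases.
\begin{enumerate}[(i)]
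\item $F$ is a maximum of finitely many affine functions, and the differences of their gradients lie in $V$.
\item $F$ depends on at most $k$ variables, and $V$ contains the $k$-sparse vectors.
\item $F$ is submodular, that is $F(x\vee y)+F(x\wedge y)\le F(x)+F(y)$, and $V$ contains the $2$-sparse vectors.
\end{enumerate}
\end{prop}

\begin{proof}
In (i), let the affine functions be $\ell_i$, with gradients $a_i$. Then $F$ is the uniform limit of $t\ln\sum_i e^{\ell_i/t}$ as $t\downarrow0$. The Hessian of this function is $\frac1{2t}\sum_{i,j}\pi_i\pi_j(a_i-a_j)(a_i-a_j)^\top$, where $\pi$ is the probability vector proportional to $(e^{\ell_i/t})_i$.

In the other cases let $H$ be the Hessian of a mollification. It is positive semidefinite. In (ii) it is supported on $k$ coordinates, so it is a sum of matrices $bb^\top$ with $b\in V$. In (iii) we have $H_{ij}\le0$ for $i\ne j$. Given $D$ as in Definition \ref{bend}, put $s_i=\sqrt{D_{ii}}$. Then $D_{ij}\le s_is_j$, and so $\tr(DH)\ge s^\top Hs\ge0$.
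\end{proof}

A \emph{query} to $F$ at $x\in Q$ returns an arbitrary affine function $\ell$ with $\ell\le F$ on $Q$ and $\ell(x)=F(x)$. We assume that one exists at every point, and call its gradient the \emph{slope}. We write $F^*=\min_QF$.

\begin{teo}\label{main}
Let $n$, $V$ and $\varepsilon\in(0,1)$ be known. There is a procedure which, for every continuous convex $F:Q\to[0,1]$ that bends along $V$, finds $p\in Q$ with $F(p)\le F^*+\varepsilon$. It makes
\[
O(n^5\log^3n\cdot L)
\]
queries and has
\[
O\bigl(nkL+n(k+\log(nJ))\log^4n\bigr)
\]
bits of memory.
\end{teo}

The hypothesis on $V$ enters through the next lemma, which allows one inscribed ellipsoid to be replaced by another after comparing their widths along $V$ only. Put
\[
K(\delta)=\{x\in Q:F(x)\le F^*+\delta\},
\]
and, for a positive definite matrix $S$, let $E(S)=\{S^{1/2}u:|u|\le1\}$.

\begin{lem}\label{compare}
Let $F$ bend along $V$, and let $S,S'$ be positive definite with $b^\top S'b\le b^\top Sb$ for all $b\in V$. If $o+E(S)\subset K(\delta)$, then
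\[
o+\frac1{3\sqrt n}E(S')\subset K(2\delta).
\]
\end{lem}

\begin{proof}
Put $D=S-S'$ and $A_t=(S'+tD)^{1/2}$ for $t\in[0,1]$. Since $V$ contains the axes, $D_{ii}\ge0$. Hence all the ellipsoids $o+E(A_t^2)$ lie in the box $\prod_i[o_i-\sqrt{S_{ii}},o_i+\sqrt{S_{ii}}]$, which is contained in $Q$. We claim that
\[
\varphi(t)=\int_{|u|\le1}F(o+A_tu)\,du
\]
satisfies $\varphi(0)\le\varphi(1)$. After shrinking both ellipsoids slightly and mollifying, we may assume that $F$ is smooth and $\tr(D\nabla^2F)\ge0$ near the box. The vector $u$ is the gradient of $-(1-|u|^2)/2$, a function that vanishes on the sphere. Integrating by parts and using $\dot A_tA_t+A_t\dot A_t=D$, we get
\begin{align*}
\varphi'(t)&=\int_{|u|\le1}\ip{\dot A_t\nabla F(o+A_tu)}{u}\,du\\
&=\frac12\int_{|u|\le1}(1-|u|^2)\tr\bigl(\dot A_t\nabla^2F(o+A_tu)A_t\bigr)\,du\\
&=\frac14\int_{|u|\le1}(1-|u|^2)\tr\bigl(D\nabla^2F(o+A_tu)\bigr)\,du\ \ge0 .
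\end{align*}

Thus the nonnegative function $F(o+A_0u)-F^*$ has mean at most $\delta$ on the unit ball, and at most $2\delta$ on every half-ball. The barycentres of the half-balls form the sphere of radius $\mathbb E|U_1|$, where $U$ is uniform on the ball. By Jensen's inequality, the function is at most $2\delta$ on this sphere, and hence inside it. Finally, $\mathbb EU_1^2=1/(n+2)$ and $\mathbb EU_1^4\le3/(n+2)^2$, so H\"older's inequality gives
\[
\mathbb E|U_1|\ge\frac{(\mathbb EU_1^2)^{3/2}}{(\mathbb EU_1^4)^{1/2}}\ge\frac1{\sqrt{3(n+2)}}\ge\frac1{3\sqrt n}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The procedure passes through the levels $\delta=4,2,1,\dots$ and stops at the first $\delta\le\varepsilon$. At each level it holds a short description of a norm in which $K(\delta)$ is round up to a polynomial factor.

\medskip
\noindent\emph{Step 1: frames.}
Let $x^*$ be a minimizer. By convexity,
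\begin{equation}\label{shrink}
x^*+s\,(K(\delta)-x^*)\subset K(s\delta)\qquad\text{for }0<s\le1 .
\end{equation}
Let $w_\delta(b)=\max\{\ip bz:z\in K(\delta)-K(\delta)\}$ be the width of $K(\delta)$. Since $K(4)=Q$, for $\delta\le4$ we have
\begin{equation}\label{cube}
\tfrac\delta4[-1,1]^n\subset K(\delta)-K(\delta),\qquad \tfrac\delta4\|b\|_1\le w_\delta(b)\le\|b\|_1 .
\end{equation}

Let $m$ be the least positive integer with $2^m>\bigl(1+m(4000mn)^2\bigr)^n$, so that $m=O(n\log n)$. Put
\[
\rho=\frac1{2304\,m\sqrt n},\qquad R=\sqrt{3n},\qquad \kappa=\frac R\rho\le4000mn,\qquad T=\lceil5000\kappa^2\rceil .
\]
Points are stored on the grid $2^{-cL}\mathbb Z^n$, where $c$ is a sufficiently large absolute integer constant.

A \emph{$\delta$-frame} consists of a grid point $p\in K(\delta/4)$ and of \emph{rows} $b_1,\dots,b_{2n}\in V$ such that:
\begin{enumerate}[(a)]
\item $w_\delta(b_t)\le1$ for every $t$;
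\item $K(\delta)$ contains a ball of radius $\rho$ for the norm
\[
\|z\|=(z^\top Mz)^{1/2},\qquad M=I+\sum_tb_tb_t^\top .
\]
\end{enumerate}
The dual norm is $\|a\|_*=(a^\top M^{-1}a)^{1/2}$. By (a) and \eqref{cube},
\begin{equation}\label{outer}
\|z\|\le R\ \text{ on }K(\delta)-K(\delta),\qquad \|z\|\le\frac{4R}\delta\|z\|_\infty\ \text{ on }\R^n .
\end{equation}

A row is stored as the index of a subspace of $V$ and its coordinates in a fixed orthonormal basis of that subspace. These coordinates will be multiples of $1/n$, and by \eqref{cube} they are at most $4/\delta$ in absolute value. A frame therefore takes $O(nkL+n\log J)$ bits. The point $p=0$ with all rows zero is a $4$-frame. It remains to pass from a $\delta$-frame to a $\delta/2$-frame. Unless stated otherwise, balls and distances refer to the given $\delta$-frame.

\medskip
\noindent\emph{Step 2: runs.}
A \emph{run} with step $r\in[\rho/16,\rho]$ repeats the following operation at most $T$ times. At the current point $x$ it chooses a nonzero vector $a$, called the \emph{cut}, moves to
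\[
x'=x-r\,M^{-1}a/\|a\|_*,
\]
and rounds to the grid. The cut is \emph{valid} for a set $G$ if $\ip a{x-z}\ge0$ for all $z\in G$. If it is valid for a ball with centre $o$ and radius $r$, then $\ip a{x-o}\ge r\|a\|_*$, whence
\[
\|x'-o\|^2\le\|x-o\|^2-r^2 .
\]
By \eqref{outer} and the choice of $c$, rounding moves the point by at most $r^2/(24R)$. If $\|x-o\|\le3R$, the squared distance therefore drops by at least $r^2/2$. As $18R^2/r^2<T$, we obtain:
\begin{itemize}
\item[$(*)$] Let a run start within distance $3R$ of the centre of a ball of radius $r$. As long as all its cuts are valid for the ball, its distance from the centre decreases, and this cannot last for $T$ steps.
\end{itemize}

Outside $Q$ we always take $a=e_i$ with $x_i>1$, or $a=-e_i$ with $x_i<0$. Such a cut is valid for $Q$ and needs no query. The points of a run have coordinates $O(T)$, so a run needs $O(nL)$ bits.

\medskip
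\noindent\emph{Step 3: the new point.}
By \eqref{shrink}, $K(\delta/16)$ contains a ball of radius $\rho/16$. Run from $p$ with this step, using the slopes as cuts inside $Q$. If a slope vanishes, we have found a minimizer. Otherwise, by $(*)$, the slope at some visited $x\in Q$ is invalid for the ball, and convexity gives $F(x)\le F^*+\delta/16$. Keep the best visited point of $Q$, comparing values after rounding them down to multiples of $\delta/16$. This point lies in $K(\delta/8)$ and is the point of the new frame.

\medskip
\noindent\emph{Step 4: measuring a width.}
We show that, for any given $b\ne0$, two runs produce
\begin{equation}\label{measure}
z\in K(\delta)-K(\delta)\qquad\text{with}\qquad\ip bz\ge w_\delta(b)/8 .
\end{equation}
Query $p$ and store a multiple $\theta$ of $\delta/4$ lying in $[F(p)+\delta/4,F(p)+\delta/2]$. The set $P=\{x\in Q:F(x)\le\theta\}$ satisfies
\begin{equation}\label{P}
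K(\delta/4)\subset P\subset K(\delta).
\end{equation}
At a point of $Q\setminus P$ the slope is a cut valid for $P$. These slopes and the cuts used outside $Q$ will be called \emph{standard} cuts.

Let $x^+$ maximize $\ip b\cdot$ on $K(\delta/4)$. The set $G=\frac34x^++\frac14K(\delta/4)$ lies in $P$ and contains a ball of radius $\rho/16$. Run from $p$ with this step, using standard cuts outside $P$ and the cut $-b$ inside $P$. Keep the visited point of $P$ with the largest value of $\ip b\cdot$. By $(*)$ some cut is invalid for $G$, and it must be $-b$. So the point $x$ that we keep satisfies
\[
\ip bx\ge\min_G\ip b\cdot=\ip b{x^+}-\tfrac14w_{\delta/4}(b).
\]
Repeat with $-b$ in place of $b$, and let $z$ be the difference of the two points. Then $\ip bz\ge w_{\delta/4}(b)/2$, which gives \eqref{measure} by \eqref{shrink}.

\medskip
\noindent\emph{Step 5: exchanging rows.}
We keep the given frame for the runs, and modify a copy of its rows. Let $\widetilde M$ be the matrix of the copy. We also collect vectors $z_1,\dots,z_j\in K(\delta)-K(\delta)$, starting with none, and put
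\[
S=\rho^2M^{-1}+\sum_{t\le j}z_tz_t^\top .
\]
Neither these vectors nor $S$ are stored. Instead we feed the vectors $\rho^{-1}M^{1/2}z_t$, whose Euclidean length is at most $\kappa$, to Lemma \ref{sketch} of the Appendix, applied to the set $\rho M^{-1/2}V$. As long as $j\le m$, it provides a quadratic form $q$ with
\begin{equation}\label{q}
\tfrac12\,b^\top Sb\le q(b)\le2\,b^\top Sb\qquad\text{for all }b\in V .
\end{equation}

While there is a vector $b\in V$ with
\begin{equation}\label{test}
b^\top\widetilde M^{-1}b=9\qquad\text{and}\qquad q(b)\le2^{-9},
\end{equation}
select one by a fixed rule and compute $z$ as in \eqref{measure}. The vector $b$ is determined by the stored data, so it takes no further memory. There are two cases.

If $\ip bz>1/16$, collect $z$. Since $b^\top Sb\le2^{-8}$, the Cauchy--Schwarz inequality gives $z^\top S^{-1}z>1$, so $\det S$ at least doubles. On the other hand, $S\preceq(1+j\kappa^2)\rho^2M^{-1}$. Hence $2^j\le(1+j\kappa^2)^n$ at all times, and by the choice of $m$ the number $j$ never reaches $m$.

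If $\ip bz\le1/16$, then $w_\delta(b)\le1/2$. Round the coordinates of $b$ in its subspace to the nearest multiples of $1/n$. The resulting $b'\in V$ has $\|b-b'\|_1\le1/2$, so $w_\delta(b')\le1$. Since $\widetilde M\succeq I$, we also have $b'^\top\widetilde M^{-1}b'\ge(5/2)^2$. Add $b'$ to the rows. The new matrix $M^+=\widetilde M+b'b'^\top$ has determinant at least $7\det\widetilde M$. Its $2n+1$ rows satisfy
\[
\sum_tb_t^\top(M^+)^{-1}b_t=\tr\bigl(I-(M^+)^{-1}\bigr)\le n,
\]
so one of the terms is at most $1/2$. Delete the corresponding row, which at worst halves the determinant. The exchange preserves (a) and at least triples $\det\widetilde M$. By (a) and \eqref{cube},
\begin{equation}\label{det}
\det\widetilde M\le(1+32n/\delta^2)^n .
\end{equation}

The loop therefore ends. At that time \eqref{test} has no solution, and \eqref{q} gives
\begin{equation}\label{end}
b^\top\widetilde M^{-1}b\le96^2\,b^\top Sb\qquad\text{for all }b\in V .
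\end{equation}
The set $K(\delta)$ contains a translate of $E(\rho^2M^{-1})$ and a translate of each segment $\frac12[-z_t,z_t]$. Average these sets, with weight $1/(2j+1)$ on the first and $2/(2j+1)$ on each of the others. Since
\[
E(S)\subset E(\rho^2M^{-1})+\sum_{t\le j}[-z_t,z_t]
\]
and $j<m$, it follows that $K(\delta)$ contains a translate of $E(S)/(2m)$. By \eqref{end} and Lemma \ref{compare}, $K(2\delta)$ contains a ball for the norm of $\widetilde M$ with radius
\[
\frac1{3\sqrt n\cdot96\cdot2m}=4\rho .
\]
By \eqref{shrink}, $K(\delta/2)$ contains such a ball with radius $\rho$. The new rows and the point of Step 3 form a $\delta/2$-frame. Everything else is erased.

\medskip
\noindent\emph{Step 6: counting.}
There are $O(L)$ levels, and fewer than $m$ vectors are collected at each. The determinant of the row matrix starts at $1$ and is carried over from each level to the next. By \eqref{det} there are thus $O(nL)$ exchanges altogether. This makes $O(mL)$ runs, each with at most $T=O(n^4\log^2n)$ queries. The memory holds two frames, a bounded number of grid points and counters, and the data of Lemma \ref{sketch}. The point of the last frame is the output.
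\end{proof}

\begin{rem}
Every convex function bends along $V=\R^n$, but then the memory is quadratic, so the general question of \cite{ws} is not settled here. We make no claim that the exponent $5$ is best possible, and none about the time or scratch space used between two queries.
\end{rem}

Taking for $V$ the $k$-sparse vectors, so that $\log J\le k\log n$, we obtain the following.

\begin{cor}
Let $k$ be known, and let $F:Q\to[0,1]$ be a sum of any number of continuous convex functions, each of which depends on at most $k$ variables or, if $k\ge2$, is submodular. Then $F$ can be minimized within $\varepsilon$ with $O(n^5\log^3n\cdot L)$ queries and $O(kn(\log(1/\varepsilon)+\log^5n))$ bits of memory. Only $F$ is queried, never its terms.
\end{cor}

We now return to partitions. Here a query is a vector $\beta\in\Delta_{n-1}$, and the answer is any EVV for $\beta$.

\begin{cor}\label{upper}
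Let $\alpha$, the masses $\mu_i(C)$ and $\varepsilon\in(0,1)$ be known. A procedure with $O(n\log(1/\varepsilon)+n\log^5n)$ bits of memory finds, after $O(n^5\log^3n\cdot L)$ EVVs, a vector $\beta\in\Delta_{n-1}$ with
\begin{equation}\label{goodbeta}
v^\alpha\le\frac{h(\beta)}{\ip\alpha\beta}\le(1+\varepsilon)v^\alpha .
\end{equation}
\end{cor}

\begin{proof}
Multiplying $\mu_i$ and $\alpha_i$ by a positive number and dividing $\beta_i$ by it changes none of the terms of \eqref{bounds}. Renormalizing $\alpha$ multiplies all three by the same factor. We may therefore assume that $\mu_i(C)=\tau:=1/(2n)$ for all $i$. Then
\begin{equation}\label{hbounds}
\tau\max_i\beta_i\le h(\beta)\le\tau\sum_i\beta_i\qquad\text{for }\beta\ge0,
\end{equation}
and so $\tau\le v^\alpha\le1/2$. Consider on $Q$ the function
\begin{equation}\label{F}
F(\beta)=h(\beta)+\max\{0,\tau-\ip\alpha\beta\},
\end{equation}
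which takes values in $[0,1]$. By \eqref{h} and Proposition \ref{examples}(i), it bends along the union of the coordinate planes and the line $\R\alpha$. Thus $k=2$ and $J\le n^2$. An EVV $u$ for the direction of $\beta$ (any EVV if $\beta=0$) answers a query to $F$ at $\beta$ with
\begin{equation}\label{ell}
\ell(z)=\ip uz+s\,(\tau-\ip\alpha z),
\end{equation}
where $s=1$ if $\ip\alpha\beta<\tau$, and $s=0$ otherwise.

Since $h(\beta)\ge v^\alpha\ip\alpha\beta$ and $v^\alpha\le1$, we have $F\ge v^\alpha\tau$. Scale a vector giving equality on the right of \eqref{bounds} to a vector $\beta^\circ$ with $\ip\alpha{\beta^\circ}=\tau$. Then $h(\beta^\circ)=v^\alpha\tau$, and \eqref{hbounds} yields
\begin{equation}\label{opt}
\beta^\circ\in[0,\tfrac12]^n,\qquad F(\beta^\circ)=F^*=v^\alpha\tau .
\end{equation}

Apply Theorem \ref{main} with accuracy $\varepsilon\tau^2/2$. It gives $\beta$ with $F(\beta)\le v'\tau$, where $v'=(1+\varepsilon/2)v^\alpha<1$. Since $F(0)=\tau$, we have $\beta\ne0$. Moreover,
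\[
h(\beta)\le v'\tau-\max\{0,\tau-\ip\alpha\beta\}\le v'\ip\alpha\beta .
\]
Normalizing $\beta$ gives \eqref{goodbeta}.
\end{proof}

\begin{example}\label{ex}
Let the claims be equal, and let $C$ consist of $n+1$ disjoint unit intervals $C_0,\dots,C_n$. Agent $i$ has density $c_i$ on $C_0$, $1-c_i$ on $C_i$ and $0$ elsewhere, where $c_1=1$ and $c_2,\dots,c_n\in[1-\frac1{2n},1]$. Put
\[
\lambda=1-\frac{n-1}{\sum_i1/c_i}\in\Bigl[\frac1n,1\Bigr],\qquad x_i=1-\frac{1-\lambda}{c_i}\ge\frac1{2n}.
\]
Then $\sum_ix_i=1$, and on $\Delta_{n-1}$
\[
h(\beta)=\lambda+\sum_ix_i\Bigl(\max_j\beta_jc_j-\beta_ic_i\Bigr).
\]
Hence $v^\alpha=n\lambda$. Suppose that $\varepsilon\le1/(16n^3)$ and that $\beta$ satisfies \eqref{goodbeta}. Every $\beta_ic_i$ is then within $2n\varepsilon$ of the largest one, which is at least $3/(4n)$. It follows that $\beta_i\ge1/(2n)$ and $|c_i-\beta_1/\beta_i|\le4n^2\varepsilon$.

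A single output thus serves only a cube of side $8n^2\varepsilon$ in the space of parameters. Comparing volumes, every procedure achieving \eqref{goodbeta} has at least $(n-1)\log\frac1{16n^3\varepsilon}$ bits of memory, however many EVVs it asks for. So the memory in Corollary \ref{upper} is optimal up to a constant factor when $\log(1/\varepsilon)\ge14\log^5n$.
\end{example}

\section{Recovering the lower bound}

Corollary \ref{upper} determines $v^\alpha$ up to a factor $1+\varepsilon$, but it does not say how to combine efficient partitions so that every agent receives her share. For this we need the coefficients of $\bar u$ in \eqref{bounds}. Such coefficients are an accuracy certificate in the sense of \cite{nor}, where they are computed from the history of a cutting plane method. Our procedure has no access to its history. We show that it can nevertheless choose each coefficient at the moment when the corresponding answer arrives. To express this, we let it print a number after each query. Printed numbers are never read again.

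\begin{teo}\label{cert}
Under the hypotheses of Theorem \ref{main}, and with the same bounds on queries and memory, a procedure can print a weight $\omega_t\ge0$ after each answer $\ell_t$ in such a way that $\sum_t\omega_t\ge1$ and
\[
\frac{\sum_t\omega_t\ell_t(z)}{\sum_t\omega_t}\ \ge\ F^*-\varepsilon\qquad\text{for all }z\in Q .
\]
\end{teo}

\begin{proof}
We first find one answer with a small slope, and then cancel this slope by means of further answers. Every answer not given a weight below has weight zero.

Apply the procedure of Theorem \ref{main} with accuracy $\varepsilon/(1+8\kappa+4RT)$. This changes $L$ by at most a constant factor, and produces a $\delta$-frame with
\begin{equation}\label{delta}
(1+8\kappa+4RT)\,\delta\le\varepsilon .
\end{equation}
Let $o$ be the centre of a ball of radius $\rho$ in $K(\delta)$, and put $\sigma=2\delta/\rho$. An answer $\ell$ at $x$ satisfies $\ell\le F^*+\delta\le\ell(x)+\delta$ on this ball. So its slope $a$ satisfies
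\[
\ip a{x-o}\ge\rho\|a\|_*-\delta .
\]
If $\|a\|_*>\sigma$, the cut $a$ is therefore valid for the concentric ball of radius $\rho/2$. By $(*)$, a run from $p$ with step $\rho/2$, using the slopes inside $Q$, reaches a point $x_0\in Q$ whose answer $\ell_0$ has a slope $a_0$ with $\|a_0\|_*\le\sigma$. Stop at the first such point, so that $\|x_0-p\|\le2R$, and print $\omega_0=1$.

Next we perform stages $j=0,1,\dots,j^*$. Each stage is a run with step $\rho/4$ and standard cuts, stopped as soon as it is in the set $P$ of \eqref{P}. Stage $0$ starts at $p-M^{-1}a_0/\sigma$, rounded to the grid. If a stage ends at $x$, the next one starts at $p+2(x-p)$.

By \eqref{outer}, every stage starts within distance $2R$ of $p$. The set $P$ contains a ball of radius $\rho/4$ whose centre is within distance $R$ of $p$. By $(*)$, every stage ends in fewer than $T$ steps, and all its points are within distance $4R$ of $p$. To a cut $a_t$ made at a point $x_t$ in stage $j$ we assign the weight
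\[
\omega_t=\frac{2^{-j}\sigma\rho}{4\|a_t\|_*},
\]
and we print it if $x_t\in Q$.

Follow the vector $2^{-j}\sigma M(p-x)$, where $x$ is the current point and $j$ the current stage. Up to rounding, it starts at $a_0$ and increases by $\omega_ta_t$ at each step. It does not change when a new stage begins. At the end its dual norm is at most $2^{-j^*}\sigma R$. Thus, if $\gamma$ bounds the norm of a rounding error, the sum $\bar a=\sum_{t\ge0}\omega_ta_t$ satisfies
\[
\|\bar a\|_*\le\sigma\bigl(2^{-j^*}R+(2T+1)\gamma\bigr).
\]
With a suitable $j^*=O(L)$ and a large enough grid constant $c$, this is at most $\delta^2/(4R)$. By \eqref{outer},
\begin{equation}\label{flat}
|\ip{\bar a}{z-p}|\le\delta\qquad\text{for all }z\in Q .
\end{equation}

For $x_t\in Q$, including $t=0$, put $\psi_t=\ell_t-F^*$. For $x_t\notin Q$, put $\psi_t(z)=z_i-1$ if $a_t=e_i$, and $\psi_t(z)=-z_i$ if $a_t=-e_i$. In all cases $\psi_t$ has gradient $a_t$ and $\psi_t(x_t)\ge0$. Therefore
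\[
\sum_t\omega_t\psi_t(p)\ge-4R\sum_t\omega_t\|a_t\|_*\ge-4R\sigma\Bigl(1+\frac{\rho T}2\Bigr)=-(8\kappa+4RT)\delta .
\]
By \eqref{delta} and \eqref{flat}, $\sum_t\omega_t\psi_t\ge-\varepsilon$ on $Q$. The terms with $x_t\notin Q$ are nonpositive on $Q$, so
\[
\sum_{t:\,x_t\in Q}\omega_t(\ell_t-F^*)\ge-\varepsilon\qquad\text{on }Q .
\]
The printed weights add up to at least $\omega_0=1$, and the inequality of the theorem follows. The stages use $O(TL)$ further queries and $O(nL)$ further bits.
\end{proof}

As in \cite{legut}, we complete the EVVs obtained from the queries with the corner points $\mu_i(C)e_i$, which are EVVs themselves.

\begin{cor}\label{lower}
Under the hypotheses and within the bounds of Corollary \ref{upper}, the procedure can also print a nonnegative weight after each EVV so that the following holds. If $\hat u$ is the weighted average of the EVVs and
\[
\bar u=\frac1{1+\varepsilon/2}\Bigl(\hat u+\frac\varepsilon{2n}\sum_{i\in N}\mu_i(C)e_i\Bigr),
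\]
then $\bar u$ is the value vector of a partition, and
\[
(1-\varepsilon)v^\alpha\le\min_{i\in N}\frac{\bar u_i}{\alpha_i}\le v^\alpha .
\]
\end{cor}

\begin{proof}
The point $\bar u$ is a convex combination of EVVs, so it belongs to $\mathcal R$. Normalize the measures as in the proof of Corollary \ref{upper}, and apply Theorem \ref{cert} to \eqref{F} with accuracy $\varepsilon\tau^2/2$. By \eqref{ell}, the average of the answers has the form
\[
\hat\ell(z)=\ip{\hat u-\hat s\alpha}z+\hat s\tau ,
\]
and $v^\alpha\tau-\varepsilon\tau^2/2\le\hat\ell\le F$ on $Q$. At $z=0$ this gives
\[
\hat s\ge v^\alpha-\varepsilon\tau/2\ge(1-\varepsilon/2)v^\alpha .
\]
By \eqref{opt}, $\hat\ell(\beta^\circ)\le v^\alpha\tau$ and $\beta^\circ+e_i/2\in Q$. Comparing the values at these two points, we get $\hat u_i-\hat s\alpha_i\ge-\varepsilon\tau^2$. The corner points add exactly $\varepsilon\tau^2$ to each coordinate. Hence
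\[
\bar u_i\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}\,v^\alpha\alpha_i\ge(1-\varepsilon)v^\alpha\alpha_i . \qedhere
\]
\end{proof}

\begin{rem}
The same proofs apply when a piece can be enjoyed jointly. Suppose that $C$ is partitioned among finitely many uses, and that devoting a set $A$ to use $j$ gives agent $i$ the value $\mu_{ij}(A)$. Assume that the $\mu_{ij}$ are nonatomic finite measures, and that at most $g$ of them are nonzero for each $j$, with $g$ known. The range is again compact and convex \cite{dww}. By Proposition \ref{examples}(i), its support function $h$ bends along the $2g$-sparse vectors, although it need not be submodular. If the values $h(e_i)$ are positive and known, normalizing them to $\tau$ gives \eqref{hbounds}, and any EVV for $e_i$ can replace the $i$-th corner point. Corollaries \ref{upper} and \ref{lower} then hold with the same number of EVVs and with the memory bound multiplied by $g$.
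\end{rem}

\section*{Appendix}

Step 5 of the proof of Theorem \ref{main} relies on the lemma below, in which $m$ and $\kappa$ are the constants of Step 1. We use the following estimate \cite[Theorem II.13]{dsz}. For $k\le d$ and $t>0$, with probability at least $1-2e^{-t^2/2}$, all singular values of a $d\times k$ matrix with independent standard normal entries are within $\sqrt k+t$ of $\sqrt d$.

\begin{lem}\label{sketch}
Let $V'\subset\R^n$ be a known union of $J$ subspaces of dimension at most $k$. At most $m$ vectors $y_1,y_2,\dots$ with $|y_t|\le\kappa$ are presented in turn. A deterministic rule that keeps $O(n(k+\log(nJ))\log^4n)$ bits can provide, after each $y_j$, a quadratic form that lies between $\frac12$ and $2$ times
\[
|v|^2+\sum_{t\le j}\ip v{y_t}^2
\]
for all $v\in V'$.
\end{lem}

\begin{proof}
Add the coordinate axes to $V'$, and put $H=\lceil\log m\rceil+1$ and $\zeta=1/(8H)$. For any matrix $X$ with $n$ rows, the set $X^\top V'$ is a union of at most $J+n$ subspaces of dimension at most $k$. Multiply $X$ on the right by a matrix with $d$ columns and independent centred normal entries of variance $1/d$. By the estimate above and a union bound, for a suitable $d=O((k+\log(nJ))H^2)$ there exists an $n\times d$ matrix $X'$ with
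\[
(1-\zeta)|X^\top v|\le|X'^\top v|\le(1+\zeta)|X^\top v|\qquad\text{for all }v\in V' .
\]
We may assume $d\le n$, since $X'=(XX^\top)^{1/2}$ always works. To \emph{compress} $X$ means to select such an $X'$ by a fixed rule, and to round its entries to multiples of $\zeta/\sqrt{mnd}$.

A \emph{block} is a matrix $X$ standing for a number $s\ge1$ of the vectors $y_t$. Attach to it the norm
\[
\nu(v)=\Bigl(\frac sm|v|^2+|X^\top v|^2\Bigr)^{1/2}.
\]
The rounding error in a compression has operator norm at most $\zeta/\sqrt m$. So a compression multiplies $\nu(v)$ by a factor in $[1-2\zeta,1+2\zeta]$ for every $v\in V'$. When two blocks are placed side by side, their forms $\nu^2$ add.

Each new vector is compressed to a block of size $1$. Whenever two blocks have the same size, we place them side by side and compress the result. At most $H$ blocks remain after each arrival, and every vector takes part in at most $H$ compressions. By induction on the size, the form $\nu^2$ of a block differs on $V'$ from $\frac sm|v|^2+\sum_t\ip v{y_t}^2$, summed over its vectors, by a factor between $(1-2\zeta)^{2H}\ge\frac12$ and $(1+2\zeta)^{2H}\le2$. Hence
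\[
\Bigl(1-\frac jm\Bigr)|v|^2+\sum_{\text{blocks}}\nu(v)^2
\]
is the required form.

Taking $v=e_i$ shows that every stored entry has square at most $2(1+m\kappa^2)$. Each entry therefore takes $O(\log n)$ bits, and the total is $O(Hnd\log n)$ bits.
\end{proof}

\end{document}
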